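# A Short Proof of Eckart–Young Optimality for Tubal Tensors Over Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tubal tensor over a separable, infinite dimensional Hilbert space is a finite matrix whose entries lie in that space and are multiplied coefficientwise in a fixed orthonormal basis. Mor and Avron proved that the $q$ leading terms of the quasitubal SVD of such a tensor form a best approximation of implicit rank at most $q$ in the Hilbert space norm, and that these approximations converge. We give a short, self-contained proof over the real or complex field. Given a competing approximation, a dimension count produces an orthonormal sequence in its kernel, and Bessel's inequality finishes the argument. No Eckart–Young theorem for matrices or operators is invoked, and neither the competitor nor its residual is decomposed. The first vector of the sequence gives optimality in the operator norm as well.

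## 1 Introduction

Compressing multiway data calls for a notion of rank whose best approximations can actually be found. The tubal framework [7, 9] supplies one by treating a third order tensor as a matrix over a commutative ring of tubes. When the transform defining the ring is a nonzero multiple of a unitary matrix, truncating the tubal SVD is optimal in the Frobenius norm [8], just as for matrices [2]. An exposition is given in [1]. More recently, Mor [11] characterized the tubal products for which such optimality holds, and Hoyos and Kileel [5] treated the corresponding question over finite dimensional $*$-algebras.

Tubes from an infinite dimensional Hilbert space were considered by Mor and Avron [12]. Their ring has no unit, so they enlarged it to an algebra of *quasitubes* and constructed an SVD there. They then proved two optimality results. The first [12, Theorem 5.11] prescribes a rank for each frontal slice. The second and main one [12, Theorem 7.1] prescribes only a finite total rank, to be shared among infinitely many slices.

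The difficulty in the main theorem is to bound the error of an arbitrary competitor from below. The proof in [12] decomposes the competitor and extends its rank-one terms to an orthonormal basis, using a Hilbert C*-module structure. It then applies the matrix Eckart–Young theorem in each slice, and ends with an exchange argument that redistributes rank among the slices. For finite tubes, Qi and Luo [13, Theorem 3.6] take a quicker route, applying Eckart–Young once to a block diagonal matrix. The same can be done for infinite tubes with Schmidt's approximation theorem [14], but the entire lower bound then rests on the quoted result.

This note proves the lower bound directly. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of all the slices of $\mathcal X$, and let $\mathcal Y$ have implicit rank at most $q$. The span of the first $q+j$ right singular vectors meets the kernel of $\mathcal Y$ in dimension at least $j$. We can therefore choose an orthonormal sequence whose $j$-th member lies in this intersection. The residual $\mathcal X-\mathcal Y$ maps that member to a vector of length at least $\sigma_{q+j}$, and summing squares gives the bound.

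The ideas involved are classical. Testing against a kernel vector in the span of the leading singular vectors is due to Weyl [16]; see Stewart's account [15]. Choosing orthonormal vectors along a nested family of spectral subspaces is the device of Wielandt [17] and of Hersch and Zwahlen [4] for sums of eigenvalues; see Fulton's survey [3]. We claim no priority for these ideas, or for their use with matrices. Our contribution is the resulting proof of the theorem of Mor and Avron.

No result of [12] is assumed. Sections 2–4 set up its definitions and rederive the description of quasitubes (Lemma 3.1), the existence of the quasitubal SVD (Proposition 4.3), and the first optimality result (Theorem 4.4). The main result is Theorem 5.2.

## 2 Preliminaries

### 2.1 Notation and Standard Facts

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. Spans and dimensions are taken over $\mathbb F$, and inner products are linear in the first argument. We fix positive integers $m,p$, and write $d=\min(m,p)$ and $[d]=\{1,\dots,d\}$. The conjugate transpose, Frobenius norm and spectral norm of a matrix are denoted by $M^{\mathsf H}$, $\|M\|_F$ and $\|M\|_2$.

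Besides expansion in an orthonormal basis and the rank–nullity theorem, we use two textbook facts.

* **Matrix SVD** [6]. Every $M\in\mathbb F^{m\times p}$ equals $\sum_{l\in[d]}s_l\,u_lv_l^{\mathsf H}$, where $s_1\ge\dots\ge s_d\ge0$ and $u_l,v_l$ are the $l$-th columns of two unitary matrices over $\mathbb F$. Any sum of this form with $s_l\ge0$, ordered or not, has squared Frobenius norm $\sum_ls_l^2$ and spectral norm $\max_ls_l$.
* **Bessel's inequality.** If $z_1,z_2,\dots$ are orthonormal, then $\sum_j|\langle z_j,w\rangle|^2\le\|w\|^2$ for every $w$.

### 2.2 Tubes Over a Hilbert Space

Throughout, $\mathcal H$ is a Hilbert space over $\mathbb F$ with a fixed orthonormal basis $\{\phi^{(t)}\}_{t\in\mathbb Z}$. Its elements are called **tubes**. A tube $x$ has coefficients $\widehat x_t=\langle x,\phi^{(t)}\rangle$, and the **tubal product** is
$$
x\star y=\sum_{t\in\mathbb Z}\widehat x_t\,\widehat y_t\,\phi^{(t)} .
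$$

## 3 Quasitubes as Bounded Sequences

A **quasitube** is an additive map $a\colon\mathcal H\to\mathcal H$ satisfying $a(x\star y)=x\star a(y)$ for all tubes $x,y$. Quasitubes are multiplied by composition, also denoted by $\star$, and their set is denoted by $\mathcal H_*$. The following description is from [12, Sections 3–4]. We prove it by the usual argument for multipliers of a commutative algebra [10].

**Lemma 3.1.** *The quasitubes are exactly the diagonal operators $x\mapsto\sum_t\widehat a_t\widehat x_t\phi^{(t)}$ with $\widehat a\in\ell_\infty(\mathbb Z)$.*

*Proof.* Every such operator is a quasitube. Conversely, if $a$ is a quasitube, commutativity gives
$$
\phi^{(t)}\star a(x)=a(\phi^{(t)}\star x)=x\star a(\phi^{(t)}).
$$
Comparing $t$-th coefficients yields $\widehat{a(x)}_t=\widehat a_t\widehat x_t$, where $\widehat a_t=\langle a(\phi^{(t)}),\phi^{(t)}\rangle$. If $\widehat a$ were unbounded, there would be distinct $t_1,t_2,\dots$ with $|\widehat a_{t_k}|\ge k$. The image of the tube $\sum_kk^{-1}\phi^{(t_k)}$ would then have infinitely many coefficients of modulus at least $1$, which is impossible in $\mathcal H$. ∎

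For diagonal operators, composition, adjoint and operator norm correspond to the entrywise product, entrywise conjugate and supremum norm. Thus $\mathcal H_*$ is isometrically $*$-isomorphic to $\ell_\infty$. We identify a tube $x$ with the quasitube $y\mapsto x\star y$, so that $\mathcal H\subset\mathcal H_*$ corresponds to $\ell_2\subset\ell_\infty$.

We write $a\ge b$ if $a-b$ is self-adjoint with spectrum in $[0,\infty)$. The spectrum of an element of $\ell_\infty$ is the closure of its set of values, so this order is the entrywise one.

## 4 Quasitubal Tensors

### 4.1 Products, Norms and Rank

A **quasitubal tensor** is a matrix $\mathcal X\in\mathcal H_*^{m\times p}$. Taking the $t$-th coefficient of every entry gives its **frontal slice** $\widehat{\mathcal X}_t\in\mathbb F^{m\times p}$. By Lemma 3.1, a quasitubal tensor amounts to a bounded sequence of matrices. The product $\mathcal X\star\mathcal Y$ and the conjugate transpose $\mathcal X^*$ have slices $\widehat{\mathcal X}_t\widehat{\mathcal Y}_t$ and $\widehat{\mathcal X}_t^{\mathsf H}$.

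The **tubal tensors** $\mathcal X\in\mathcal H^{m\times p}$ are those for which
$$
\|\mathcal X\|_{\mathcal H}^2=\sum_{t\in\mathbb Z}\|\widehat{\mathcal X}_t\|_F^2 \tag{1}
$$
is finite. This quantity is the sum of the squared norms of the entries. In particular, $\mathcal H^p=\mathcal H^{p\times1}$ is a Hilbert space with $\langle\mathbf Z,\mathbf W\rangle=\sum_t\widehat{\mathbf W}_t^{\mathsf H}\widehat{\mathbf Z}_t$. Orthonormality in $\mathcal H^p$ always refers to this scalar inner product.

The **operator norm** of a quasitubal tensor is
$$
\|\mathcal X\|_{\rm op}:=\sup_{\mathbf Z\in\mathcal H^p,\ \|\mathbf Z\|_{\mathcal H}=1}\|\mathcal X\star\mathbf Z\|_{\mathcal H}=\sup_{t\in\mathbb Z}\|\widehat{\mathcal X}_t\|_2 . \tag{2}
$$
In the last equality, "$\le$" follows by bounding each term of $\sum_t\|\widehat{\mathcal X}_t\widehat{\mathbf Z}_t\|_2^2$, and "$\ge$" by taking $\mathbf Z$ with a single nonzero slice.

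The **implicit rank** of $\mathcal X$, written $\operatorname{rank}_{\mathbb F,\star_F}\mathcal X$ in [12], is
$$
\operatorname{rank}\mathcal X=\dim\{\mathcal X\star\mathbf Z:\mathbf Z\in\mathcal H_*^p\}\in\{0,1,2,\dots,\infty\}.
$$

**Remark 4.1.** This image contains the algebraic direct sum of the column spaces of the slices, and equals it when only finitely many slices are nonzero. Hence $\operatorname{rank}\mathcal X=\sum_t\operatorname{rank}\widehat{\mathcal X}_t$, which is the other customary definition of implicit rank. In particular, every quasitubal tensor of finite implicit rank is tubal. The proofs below do not use this remark.

### 4.2 The Quasitubal SVD

**Definition 4.2.** A **q-SVD** of $\mathcal X\in\mathcal H_*^{m\times p}$ is a factorization $\mathcal X=\mathcal U\star\mathcal S\star\mathcal V^*$ in which $\mathcal U\in\mathcal H_*^{m\times m}$ and $\mathcal V\in\mathcal H_*^{p\times p}$ have inverses $\mathcal U^*$ and $\mathcal V^*$, and $\mathcal S\in\mathcal H_*^{m\times p}$ is diagonal with $\mathcal S_{1,1}\ge\dots\ge\mathcal S_{d,d}\ge0$.

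Read slice by slice, the definition says precisely that each $\widehat{\mathcal U}_t\widehat{\mathcal S}_t\widehat{\mathcal V}_t^{\mathsf H}$ is an SVD of $\widehat{\mathcal X}_t$. We write it as
$$
\widehat{\mathcal X}_t=\sum_{l\in[d]}s_{l,t}\,u_{l,t}v_{l,t}^{\mathsf H},\qquad s_{1,t}\ge\dots\ge s_{d,t}\ge0, \tag{3}
$$
where $u_{l,t}$ and $v_{l,t}$ are the $l$-th columns of $\widehat{\mathcal U}_t$ and $\widehat{\mathcal V}_t$. Existence follows as in [12, Theorem 5.9].

**Proposition 4.3.** *Every $\mathcal X\in\mathcal H_*^{m\times p}$ has a q-SVD.*

*Proof.* Choose an SVD of each slice. The entries of the unitary factors are bounded by $1$, and those of the diagonal factors by $\|\mathcal X\|_{\rm op}$. All three sequences of factors therefore define quasitubal tensors. ∎

### 4.3 Multi-rank Truncations

Fix a q-SVD of $\mathcal X$ and integers $0\le\rho_t\le d$ for $t\in\mathbb Z$. The **multi-rank truncation** $[\mathcal X]_\rho$ keeps the first $\rho_t$ terms of (3) in slice $t$. When all $\rho_t$ equal $r$, it is denoted by $[\mathcal X]_r$. The **q-rank** of a tensor is the number of nonzero diagonal entries in the middle factor of its q-SVD.

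The next result is [12, Theorem 5.11]. The main theorem does not depend on it, but its proof shows Weyl's dimension count in its simplest form.

**Theorem 4.4.** *Let $\mathcal X,\mathcal Y\in\mathcal H_*^{m\times p}$. If $\operatorname{rank}\widehat{\mathcal Y}_t\le\rho_t$ for all $t$, then $\|\mathcal X-[\mathcal X]_\rho\|_{\rm op}\le\|\mathcal X-\mathcal Y\|_{\rm op}$. If $\mathcal Y$ has q-rank at most $r\le d$, then $\|\mathcal X-[\mathcal X]_r\|_{\rm op}\le\|\mathcal X-\mathcal Y\|_{\rm op}$.*

*Proof.* Slice $t$ of $\mathcal X-[\mathcal X]_\rho$ vanishes if $\rho_t=d$, and otherwise has spectral norm $s_{\rho_t+1,t}$. In the latter case, $\widehat{\mathcal Y}_t$ annihilates some unit vector $z\in\operatorname{span}(v_{1,t},\dots,v_{\rho_t+1,t})$, so
$$
\|\widehat{\mathcal X}_t-\widehat{\mathcal Y}_t\|_2\ge\|\widehat{\mathcal X}_tz\|_2\ge s_{\rho_t+1,t}.
$$
Now apply (2). The second claim is the case $\rho_t\equiv r$, since every slice of a tensor of q-rank at most $r$ has rank at most $r$. ∎

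## 5 Optimal Truncations of Finite Implicit Rank

Now let $\mathcal X\in\mathcal H^{m\times p}$ be tubal, with any q-SVD. By (1) and (3), $\sum_{l,t}s_{l,t}^2=\|\mathcal X\|_{\mathcal H}^2<\infty$. For each $\varepsilon>0$, only finitely many pairs $(l,t)$ therefore have $s_{l,t}\ge\varepsilon$. It follows that we can repeatedly select a remaining pair of largest value, and that this process reaches every pair of positive value.

**Definition 5.1.** A **descending enumeration** is an injection $n\mapsto(l_n,t_n)$ from the positive integers into $[d]\times\mathbb Z$ that reaches every pair with $s_{l,t}>0$, and for which $\sigma_n:=s_{l_n,t_n}$ is non-increasing. For an integer $q\ge0$, the corresponding **explicit rank $q$ truncation** is
$$
\mathcal X_{[q]}=\sum_{n=1}^q\sigma_n\,\phi^{(t_n)}\star\mathcal U_{:,l_n}\star\mathcal V_{:,l_n}^* .
$$

This is the enumeration constructed in [12], except that we allow ties to be broken arbitrarily. The $n$-th summand has the matrix $\sigma_nu_{l_n,t_n}v_{l_n,t_n}^{\mathsf H}$ in slice $t_n$ and zeros elsewhere. Thus $\mathcal X_{[q]}$ has at most $q$ nonzero slices and is finitely representable.

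**Theorem 5.2.** *Let $\mathcal X\in\mathcal H^{m\times p}$, with any q-SVD and any descending enumeration, and let $q\ge0$ be an integer. Then $\operatorname{rank}\mathcal X_{[q]}\le q$, and every $\mathcal Y\in\mathcal H^{m\times p}$ with $\operatorname{rank}\mathcal Y\le q$ satisfies*
$$
\|\mathcal X-\mathcal X_{[q]}\|_{\mathcal H}^2=\sum_{n>q}\sigma_n^2\le\|\mathcal X-\mathcal Y\|_{\mathcal H}^2, \tag{4}
$$
$$
\|\mathcal X-\mathcal X_{[q]}\|_{\rm op}=\sigma_{q+1}\le\|\mathcal X-\mathcal Y\|_{\rm op}. \tag{5}
$$
*Moreover, $\mathcal X_{[q]}\to\mathcal X$ in both norms as $q\to\infty$.*

This is the full statement of [12, Theorem 7.1], together with the operator norm optimality in (5).

*Proof.* Put
$$
\mathbf A_n=\phi^{(t_n)}\star\mathcal U_{:,l_n}\in\mathcal H^m,\qquad \mathbf B_n=\phi^{(t_n)}\star\mathcal V_{:,l_n}\in\mathcal H^p .
$$
These have $u_{l_n,t_n}$ and $v_{l_n,t_n}$, respectively, in slice $t_n$, and zeros elsewhere. Both sequences are therefore orthonormal, and (3) gives $\mathcal X\star\mathbf B_n=\sigma_n\mathbf A_n$.

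**The truncation.** For every $\mathbf Z\in\mathcal H_*^p$, the product $\mathcal X_{[q]}\star\mathbf Z$ is a linear combination of $\mathbf A_1,\dots,\mathbf A_q$, so $\operatorname{rank}\mathcal X_{[q]}\le q$. Subtracting $\mathcal X_{[q]}$ from $\mathcal X$ deletes the terms indexed by $(l_1,t_1),\dots,(l_q,t_q)$ from (3). The equalities in (4) and (5) follow from (1) and (2). Both errors tend to zero because $\sum_n\sigma_n^2<\infty$.

**The lower bound.** Write $\mathcal E=\mathcal X-\mathcal Y$. We choose $\mathbf Z_1,\mathbf Z_2,\dots$ in turn. On $\operatorname{span}(\mathbf B_1,\dots,\mathbf B_{q+j})$, the map $\mathbf Z\mapsto\mathcal Y\star\mathbf Z$ has rank at most $q$, so its kernel has dimension at least $j$. This kernel thus contains a unit vector $\mathbf Z_j=\sum_{n\le q+j}\alpha_n\mathbf B_n$ orthogonal to $\mathbf Z_1,\dots,\mathbf Z_{j-1}$. For this vector,
$$
\|\mathcal E\star\mathbf Z_j\|_{\mathcal H}^2=\|\mathcal X\star\mathbf Z_j\|_{\mathcal H}^2=\sum_{n\le q+j}|\alpha_n|^2\sigma_n^2\ \ge\ \sigma_{q+j}^2 . \tag{6}
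$$
The case $j=1$ proves (5).

To prove (4), we sum (6) over $j$. For $h\in[m]$ and $t\in\mathbb Z$, let $\mathbf R_{h,t}\in\mathcal H^p$ have the conjugate transpose of row $h$ of $\widehat{\mathcal E}_t$ in slice $t$, and zeros elsewhere. Entry $h$ of slice $t$ of $\mathcal E\star\mathbf Z$ is then $\langle\mathbf Z,\mathbf R_{h,t}\rangle$. Since the $\mathbf Z_j$ are orthonormal, Bessel's inequality gives
$$
\sum_{j\ge1}\sigma_{q+j}^2\le\sum_{j\ge1}\|\mathcal E\star\mathbf Z_j\|_{\mathcal H}^2=\sum_{h,t}\sum_{j\ge1}|\langle\mathbf Z_j,\mathbf R_{h,t}\rangle|^2\le\sum_{h,t}\|\mathbf R_{h,t}\|_{\mathcal H}^2=\|\mathcal E\|_{\mathcal H}^2 .
$$
The sums may be interchanged because all terms are non-negative. ∎

## 6 Conclusions

Once a q-SVD of the tubal tensor $\mathcal X$ is given, the optimality of its truncations follows from the rank–nullity theorem and Bessel's inequality. The proof never asks how the rank of the competitor is distributed among the slices. This removes the q-SVD of the competitor, the Hilbert C*-module bases, the slicewise Eckart–Young theorem and the exchange argument used in [12].

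There is also a saving over the block diagonal route, once the theorem it quotes is proved. That theorem has two standard proofs, both described in [15].

* Schmidt's proof first replaces the competitor by a projection of $\mathcal X$. It then expresses the captured energy as $\sum_nw_n\sigma_n^2$, shows that $0\le w_n\le1$ and $\sum_nw_n\le q$, and bounds the sum under these constraints. Our argument needs neither the reduction nor this optimization, because (6) bounds the tail term by term. The same inequality covers the operator norm.
* Weyl's proof uses the same dimension count as ours, but also needs a singular value decomposition of the residual, whose singular values it compares with those of $\mathcal X$. Making each test vector orthogonal to the previous ones removes this second decomposition.

As in [12], the tubal product here is defined by an orthonormal basis. We make no claim about non-orthogonal transforms, for which optimality can fail even with finite tubes [11].
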